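# Scheduling general bus lines with a finite fleet: Tight bounds on approximability and on the value of boarding control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan (2020) extended Hurdle's joint problem of dispatching and fleet sizing to bus lines with multiple origins and destinations, where patrons board freely until the bus is full. This paper determines, up to constant factors, how well that problem can be solved. We consider whole buses, arbitrary known demand, fixed running times, and no minimum headway. Let $J$ be the number of links, $\kappa$ the fixed cost per seat divided by the cycle time, and
$$\rho=\min\{J^{1/3},\max\{J^{1/4},(\kappa J)^{1/5}\}\}.$$
A polynomial-time algorithm finds a timetable whose cost under free boarding is $O(\rho)$ times the optimum of an operator who also decides who boards. This order is tight in two senses. Boarding control can lower the optimal cost by a factor of order $\rho$, and approximating the free-boarding optimum within a small constant times $\rho$ is NP-hard. With boarding control and divisible demand, a factor of 2 is achievable. For lines with fixed destination shares, we also give a condition under which metering the stops cannot reduce waiting for any demand or timetable. The condition is necessary when all shares are positive.

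## 1. Introduction

A transit operator decides how many buses to own and when to dispatch them. On a shuttle line, these decisions govern one queue. On a general line they govern many queues, which compete for the same seats. A long trip that boards upstream can shut out several short trips downstream, so the loads depend on the timetable in an intricate way. The operator can respond by restricting boarding or by running more buses. This paper asks how much the first remedy can save over the second, and how well the second can be planned.

### 1.1. Literature review

Three groups of studies are relevant.

The first uses continuum approximation. Newell (1971) obtained the square-root dispatching rule, and Salzborn (1972) added vehicle circulation. Hurdle (1973) combined fleet cost, operating cost, and queueing in one objective. Fan (2020) revisited that problem and formulated its extension to general lines. His analysis of the extension assumes that buses leave as soon as they are available whenever a queue exists. He notes that this principle may be suboptimal.

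The second group uses mathematical programming. Niu and Zhou (2013) scheduled an oversaturated line with a given fleet by a genetic algorithm. Shi et al. (2018) optimized the timetable together with passenger flow control. These methods are evaluated on particular instances.

The third group proves guarantees. The batching algorithms of Baptiste (2000) solve the case of one vehicle and one origin. Daudet and Meunier (2017) gave approximation schemes for several problems with one origin and a given fleet. In neighboring models, Erera et al. (2002) proved that access control on first-in-first-out networks is hard, and Antoniadis et al. (2014) studied online packet forwarding on a line. Packets can wait at intermediate nodes, whereas a patron holds one seat for the whole trip. Table 1 summarizes the closest works.

**Table 1. Selected studies on scheduling with vehicle capacity.**

| Works | Demand | Fleet | Type of result |
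|---|---|---|---|
| Hurdle (1973) | One queue | Chosen | Continuum dispatching rule, fleet bounds |
| Niu and Zhou (2013) | General line | Given | Heuristic |
| Daudet and Meunier (2017) | One origin | Given | Approximation schemes for several variants |
| Fan (2020) | General line | Chosen | Continuum rule under a dispatching assumption |
| This paper | General line | Chosen | Matching upper and lower bounds |

### 1.2. The importance and difficulty of the general-line problem

Three points motivate this study.

i. Most lines have multiple origins and destinations. We know of no worst-case guarantee for jointly choosing their timetable and fleet when patrons can be left behind.

ii. Boarding control is often evaluated with the fleet held fixed. A fair comparison lets the operator without control buy more buses, and Hurdle's objective permits this.

iii. Small examples can hide the difficulty. Fan's numerical example has two links. Section 4.2 shows that, with fixed destination shares, metering never helps on such a line.

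### 1.3. Contributions of this paper

For the model of Section 2, the contributions are the following.

i. We convert a plan with boarding control into a timetable that needs none. This gives an $O(\rho)$-approximation for arbitrary demand (Sections 3.1–3.3).

ii. We show that the worst-case value of boarding control has order $\rho$ (Section 3.4). It is a fourth root of $J$ in the range $\kappa\le1$ that Fan regards as typical, and a cube root for very costly fleets.

iii. We show that no polynomial-time algorithm has a better order of approximation unless P = NP (Section 4.1).

iv. For fixed, positive destination shares, we characterize the lines on which metering is useless for every demand and timetable (Section 4.2).

## 2. Problem restatement

The stops are $1,\dots,J+1$, and link $j$ joins stops $j$ and $j+1$. Running times are fixed, so every time can be expressed as the corresponding dispatch time at the depot. There are $P\ge1$ patrons. Patron $p$ arrives at time $r_p$ and uses an interval of links. The patrons are listed individually in the input, and all data are rational.

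Buses have integer capacity $c\ge1$ and cycle time $T>0$. A *timetable* is a list $t_1\le\dots\le t_n$ of dispatch times. Simultaneous dispatches are allowed, and there is no closing time. We refer to the $i$th dispatch as bus $i$. The *fleet size* $m$ is the largest number of dispatches in a window $[t,t+T)$. Every patron must be carried. The cost is

$$Z=c\gamma m+c\lambda n+W, \tag{1}$$

where $\gamma>0$ is the fixed cost per seat, $\lambda\ge0$ is the cost per dispatched seat, and $W$ is the total waiting time. This is problem (22) of Fan (2020), with whole buses and exact waiting times in place of the continuum approximation.

We compare two ways of loading the buses.

*Free boarding.* At each stop, after alighting, patrons board until the bus is full or the stop is empty. They board in order of arrival, with ties broken by input order. The cost bounds below hold for any other order within a stop as well.

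*Controlled boarding.* The operator assigns each patron $p$ to buses with $t_i\ge r_p$, subject to a load of at most $c$ on each link of each bus. As in a fluid model, a patron may be split between buses.

Let $Z_{\rm free}$ and $Z_{\rm ctrl}$ be the infima of (1) in the two cases. Clearly $Z_{\rm ctrl}\le Z_{\rm free}$. Define

$$\rho(J,\kappa)=\begin{cases}J^{1/4},&\kappa\le J^{1/4},\\ (\kappa J)^{1/5},&J^{1/4}\le\kappa\le J^{2/3},\\ J^{1/3},&\kappa\ge J^{2/3}.\end{cases} \tag{2}$$

**Theorem 1.**

(a) A polynomial-time algorithm finds a timetable whose cost under free boarding is at most $C\rho(J,\gamma/T)\,Z_{\rm ctrl}$, where $C$ is an absolute constant.

(b) For every $J$ and rational $\kappa>0$, some instance with $J$ links and $\gamma/T\le\kappa$ has $Z_{\rm free}\ge\rho(J,\kappa)Z_{\rm ctrl}/24$.

(c) Let $\kappa(J)>0$ be rational and computable in time polynomial in $J$; for example, it may be constant. Unless P = NP, no polynomial-time algorithm finds a timetable with free-boarding cost at most $\rho(J,\kappa(J))Z_{\rm free}/140$ on all instances with large $J$ and $\gamma/T\le\kappa(J)$.

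Parts (b) and (c) hold for every fixed $c$ and $T$, with $\lambda=0$. The controlled plan in (b) splits no patron, so the theorem also holds if splitting is forbidden.

## 3. Mathematical solutions

The algorithm first computes a controlled plan (Section 3.1). It then simulates free boarding and adds buses whenever the queue becomes too long relative to that plan (Sections 3.2 and 3.3). Section 3.4 shows that the resulting loss is unavoidable.

### 3.1. Scheduling with boarding control

**Proposition 1.** A controlled plan of cost at most $2Z_{\rm ctrl}$ can be found in polynomial time.

The proof uses rounding by a random shift, a technique familiar from lot sizing (Levi et al., 2008).

**Proof.** We first restrict the dispatch times. Take any controlled plan and process its buses in order, moving onto each bus as much waiting demand as fits. Delete the empty buses. Each remaining bus either has a full link or leaves nobody behind. There are at most $P$ buses of each kind, so $m\le n\le2P$. Now advance each $t_i$, in order, to the maximum of $t_{i-1}$, $t_{i-m}+T$, and the latest arrival time on board, omitting undefined terms. The cost does not increase, and all dispatch times lie in
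$$\Theta=\{r_p+jT:\ 1\le p\le P,\ 0\le j\le2P\}.$$

For each $m\in\{1,\dots,2P\}$, solve the following linear program. Its variables are $g_t\ge0$ for $t\in\Theta$, and $x_{pt}\ge0$, with $x_{pt}=0$ for $t<r_p$:

$$\text{minimize}\quad c\gamma m+c\lambda\sum_tg_t+\sum_{p,t}(t-r_p)x_{pt} \tag{3a}$$

subject to

$$\sum_tx_{pt}=1,\qquad x_{pt}\le g_t,\qquad \sum_{p\text{ using }j}x_{pt}\le cg_t,\qquad \sum_{t'\in[t,t+T)}g_{t'}\le m. \tag{3b}$$

Take the best solution over $m$. Its value is at most $Z_{\rm ctrl}$.

Lay segments of lengths $g_t$ end to end, in time order, on an axis $(0,G]$. Let $t(z)$ be the time of the segment containing $z$. Patron $p$ has density $x_{p,t(z)}/g_{t(z)}\le1$ on this axis. Its quantile function $z_p$ therefore satisfies
$$z_p(u+v)\ge z_p(u)+v\qquad(0<u\le u+v\le1).$$

Place a grid of spacing $1/2$ on the axis with a uniformly random shift. Dispatch a bus at time $t(z)$ for each grid point $z$. Keep only the quantiles $u\in(0,1/2]$ of each patron, double their weight, and assign each to the first grid point at or after $z_p(u)$. That point exists because $z_p(u)+1/2\le G$.

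A bus collects doubled demand from a stretch of length at most $1/2$, so its link loads are at most $c$. The fleet is at most $2m$, and the expected number of dispatches is $2G$.

The distance from $z_p(u)$ to its grid point is uniform on $[0,1/2)$. With $w_p(u)=t(z_p(u))-r_p$, the expected wait of $p$ is thus at most
$$4\int_0^{1/2}\!\!\int_0^{1/2}w_p(u+v)\,dv\,du\le2\int_0^1w_p(u)\,du=2\sum_t(t-r_p)x_{pt}.$$
Some shift therefore costs at most $2Z_{\rm ctrl}$. The timetable changes at no more than $|\Theta|+1$ values of the shift. Try all the resulting timetables, and optimize the assignment for each by linear programming. ∎

### 3.2. The dispatching rule for free boarding

Fix a controlled plan, called the *reference*. Suppose it has fleet size at most $m$, makes $n$ dispatches, and has total waiting time $W^*$. Let $R(t)$ be its total queue after the arrivals and dispatches at time $t$.

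Call $[kT,(k+1)T)$ *cycle* $k$. Let $V_k$ be the total waiting time, in the reference, of the patrons who arrive in cycle $k$. For $t$ in cycle $k$, put

$$H(t)=R(t)+V_k/T,\qquad\text{so that}\qquad\int H(t)\,dt=2W^*. \tag{4}$$

Choose integers $s\ge12$ and $1\le\sigma\le s$, and let $\omega=\lceil J\sigma/s\rceil$. Simulate free boarding, with $Q$ denoting the current total queue. At each arrival time, reference dispatch time, and cycle start $t$, perform three steps.

*Step 1*: Admit the patrons arriving at $t$.

*Step 2*: For each reference bus dispatched at $t$, dispatch $s$ buses, called *copies*.

*Step 3*: Dispatch *extra* buses, one at a time, while

$$Q>R(t)+\frac{2\omega}{s^2}H(t) \tag{5}$$

and fewer than $130sm$ extras have been dispatched in the current cycle.

**Proposition 2.** Suppose that $\sigma=s$ or $W^*\le\sigma s\,cTm$. Then the rule carries every patron, makes at most $50sn$ dispatches, uses a fleet of at most $261sm$, and has total waiting time

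$$W\le\Bigl(1+\frac{37\omega}{s^2}\Bigr)W^*. \tag{6}$$

This is a resource-augmentation bound in the sense of Kalyanasundaram and Pruhs (2000). It is proved by Lemmas 1–5. Below, $t_i$ denotes a dispatch time of the rule, and $t_0=-\infty$. The lemmas apply to every finite initial part of the simulation.

The first lemma traces a long delay back to many patrons who need the same link.

**Lemma 1.** Each bus $i$ has a *block* $\{i-L+1,\dots,i\}$, with *period* $(t_{i-L},t_i]$, such that:

(a) every patron waiting for bus $i$ arrived during the period;

(b) at least $cb$ patrons who arrived during the period use one common link, where $b=(L-1)/4$.

We call the patrons in (b) the *crowd* of the block.

**Proof.** A patron's *first bus* is the first one dispatched at or after the patron's arrival. Let $\alpha(i)$ be the earliest first bus among the patrons waiting for bus $i$, or $i$ if nobody is waiting. Then $\alpha(i)\le i$, and $\alpha$ is nondecreasing. Buses $\alpha(i),\dots,i-1$ all left the same patron behind, so they are full on a common link.

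Set $i_0=i$, $i_{q+1}=\alpha(i_q)$, and $e_q=i_q-i_{q+1}$. The $e_q$ are eventually zero, so there is a first index $r$ with $e_{r+1}\le2e_r$. Take the block $\{i_{r+2},\dots,i\}$. The numbers $e_0,\dots,e_r$ at least double at each step, so
$$L=1+\sum_{q\le r+1}e_q\le1+4e_r.$$

Every patron waiting for one of the buses $i_{r+1},\dots,i$ has a first bus of index at least $i_{r+2}$. Such a patron arrived during the period, which proves (a). The $e_r$ buses $i_{r+1},\dots,i_r-1$ are full on a common link, and their riders on that link prove (b). ∎

Disjoint blocks have disjoint periods and hence disjoint crowds. We use the elementary Vitali selection. From a finite family of blocks, repeatedly select a longest one and discard those that meet it. The selected blocks are disjoint. Each block of the family is then attached to a selected block at least as long. The blocks attached to one of length $L$ together contain at most $3L$ buses.

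For a block, let $\ell$ be the number of reference buses in its period, and $y$ the number before its period. Call a bus *light* if it is full on at most $\omega$ links and carries at most $c\omega$ patrons in all. Otherwise call it *heavy*. When $\sigma=s$, every bus is light.

**Lemma 2.** For the block of an extra bus $i$, we have $\ell\le L/s$. In the reference, the total waiting time of its crowd is at least

$$\frac{cT}{2m}\bigl((b-\ell-m)^+\bigr)^2. \tag{7}$$

If bus $i$ is light, then also

$$\ell\ge1\qquad\text{and}\qquad H(t_i)<cs^2\ell. \tag{8}$$

**Proof.** Copies precede extras dispatched at the same time. The block therefore contains the $s\ell$ copies from its period, which gives $\ell\le L/s$.

Each reference bus carries at most $c$ members of the crowd. Hence at least $c(b-\ell-jm)^+$ of them wait in the reference throughout $[t_i+(j-1)T,\,t_i+jT)$. Summing over $j\ge1$ and comparing with an integral gives (7).

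If $\ell=0$, everyone waiting for bus $i$ is also waiting in the reference, contrary to (5). So $\ell\ge1$. Now suppose bus $i$ is light. Every patron it leaves behind arrived during the period and uses one of its at most $\omega$ full links. The reference has carried at most $c\omega\ell$ such patrons. Thus, just before bus $i$,
$$Q\le c\omega+R(t_i)+c\omega\ell\le R(t_i)+2c\omega\ell.$$
Comparison with (5) gives (8). ∎

The reference can serve crowds on different links with the same buses. The next lemma limits this sharing.

**Lemma 3.** For disjoint blocks of light extras, indexed by $h$, no real number lies in $2s$ of the intervals $[y_h,\,y_h+b_h/2)$.

**Proof.** Suppose $z$ does. Number the corresponding blocks $1,\dots,2s$ in time order, and put $D=z-y_s$. Then
$$\sum_{h=s}^{2s-1}\ell_h\le y_{2s}-y_s\le D.$$
So some $q\in\{s,\dots,2s-1\}$ has $\ell_q\le D/s$. It also has $y_q+\ell_q\le z$.

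Consider the end of period $q$ and any $h\le s$. The reference has carried at most $c(z-y_h)$ members of crowd $h$. Since $b_h>2(z-y_h)$, at least $c(z-y_h)\ge cD$ of them still wait. At that moment,
$$H\ge R\ge csD\ge cs^2\ell_q,$$
contrary to (8). ∎

**Lemma 4.** The rule makes at most $50sn$ dispatches.

**Proof.** Apply the Vitali selection to the blocks of the light extras. The reference carries each crowd, so $y_h+b_h\le n$. Lemma 3 gives $\sum b_h\le2(2s-1)n$. There are at most $n$ selected blocks, because each has $\ell_h\ge1$. Hence $\sum L_h=\sum(4b_h+1)\le16sn$, and there are at most $48sn$ light extras.

The link loads of a heavy bus sum to more than $c\omega$. Over all buses, the link loads sum to at most the total length of the patrons' trips. This total is at most $cJn$, since the reference carries everybody. So there are at most $Jn/\omega\le sn$ heavy buses. Finally, there are $sn$ copies. ∎

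### 3.3. The fleet size and the waiting time

We now examine when the quota in Step 3 binds. Call an extra bus $i$ of cycle $k$ *local* if $t_{i-L}\ge kT$.

**Lemma 5.** Under the hypothesis of Proposition 2, each cycle has at most $120sm$ local extras.

**Proof.** Apply the Vitali selection to the blocks of the light local extras of cycle $k$. Suppose $u$ blocks are selected. Their periods lie in the cycle, so $u\le\sum\ell_h\le m$.

Let $y_0$ count the reference buses before the cycle. The intervals $[y_h,\,y_h+\min(b_h,2m)/2)$ lie in $[y_0,y_0+2m)$. Lemma 3 gives
$$\sum_h\min(b_h,2m)\le4(2s-1)m.$$

The crowds arrive in cycle $k$. By (7) and (8), respectively,
$$\sum_h\bigl((b_h-2m)^+\bigr)^2\le\frac{2mV_k}{cT},\qquad \frac{uV_k}{T}\le cs^2m.$$
The Cauchy–Schwarz inequality now gives $\sum(b_h-2m)^+\le\sqrt2\,sm$. Therefore
$$\sum_hL_h\le16(2s-1)m+4\sqrt2\,sm+m\le38sm,$$
and there are at most $114sm$ light local extras.

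Heavy buses exist only if $\sigma<s$, and then $W^*\le\sigma s\,cTm$. Call the part of a patron that waits longer than $\sigma T$ in the reference *slow*, and the rest *fast*. The slow demand totals at most $W^*/(\sigma T)\le scm$. So at most $2sm$ buses carry $c/2$ or more of it.

On any other heavy bus, the link loads of fast demand sum to at least $c\omega/2$. Indeed, either more than $\omega$ links each have fast load above $c/2$, or the bus carries more than $c\omega-c/2$ fast demand.

Local extras carry only patrons who arrived in cycle $k$. Their fast parts ride on at most $(\sigma+1)m\le2\sigma m$ reference buses. The link loads of these parts thus sum to at most $2\sigma mcJ\le2smc\omega$. This allows at most $4sm$ further heavy local extras. ∎

**Proof of Proposition 2.** By Lemma 4, the number of dispatches is finite and at most $50sn$. The right side of (5) is eventually zero. If anybody were never carried, every later cycle would have an extra, which is impossible.

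A window of length $T$ contains at most $sm$ copies and meets at most two cycles. The fleet is therefore at most $261sm$.

Call a cycle *exhausted* if it reaches the quota. Until the quota of the current cycle is reached, $Q(t)\le R(t)+2\omega H(t)/s^2$. By (4), these times contribute at most $4\omega W^*/s^2$ to $\int(Q-R)\,dt$.

By Lemma 5, an exhausted cycle has at least $10sm$ extras that are not local. Take the block of the last one. It contains all earlier buses of the cycle, so it contains at least $10sm$ buses of that cycle. From $L\ge10sm$, $\ell\le L/s$, and $s\ge12$, we get
$$b-\ell-m\ge\frac{L-1}{4}-\frac L{12}-\frac L{120}\ge\frac L7.$$
By (7), its crowd waits in the reference for a total of at least

$$\frac{cTL^2}{98m}. \tag{9}$$

This exceeds $s^2cTm$. If $\sigma<s$, the hypothesis therefore rules out exhausted cycles, and (6) follows.

It remains to treat $\sigma=s$, for which $\omega=J$. Consider a time in an exhausted cycle after its quota is reached. By Lemma 1(a), everybody then waiting arrived after the start of the chosen block's period. Since that start, the reference has dispatched at most $\ell+m$ buses, each carrying at most $cJ$ patrons. Hence
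$$Q-R\le cJ(\ell+m)\le1.1\,cJL/s.$$

Apply the Vitali selection to the chosen blocks. A selected block of length $L_h$ has at most $3L_h/(10sm)$ cycles attached, because each of them supplies $10sm$ buses of its own. The contribution to $\int(Q-R)\,dt$ is thus at most
$$\sum_h\frac{3L_h}{10sm}\cdot\frac{1.1\,cJL_hT}{s}=\frac{0.33J}{s^2}\sum_h\frac{cTL_h^2}{m}\le\frac{33J}{s^2}W^*.$$
The last step uses (9) and the disjointness of the crowds. Adding the two contributions proves (6). ∎

**Proof of Theorem 1(a).** Use the plan of Proposition 1 as the reference. Let its cost be $Z^*$ and its fleet size $m_0$. Put $\kappa=\gamma/T$ and
$$m=\max\{m_0,\lceil W^*/(c\gamma)\rceil\}.$$
Then $c\gamma m\le Z^*$ and $W^*\le\kappa cTm$. Choose
$$s=12\lceil\rho\rceil,\qquad\sigma=\min\{s,\lceil\kappa/s\rceil\}.$$
If $\sigma<s$, then $\kappa\le\sigma s$, so Proposition 2 applies in either case. Moreover,

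$$\frac{\omega}{s^2}\le\frac1{s^2}+\min\Bigl\{\frac J{s^2},\ \frac J{s^3}+\frac{\kappa J}{s^4}\Bigr\}\le\frac{1+\rho}{144}. \tag{10}$$

The last inequality holds because either $J=\rho^3$, or both $J\le\rho^4$ and $\kappa J\le\rho^5$. The cost of the new timetable is at most
$$261s\,c\gamma m+50s\,c\lambda n+2\rho W^*\le311sZ^*\le15000\,\rho\,Z_{\rm ctrl}.$$

The number of dispatches is polynomial. A cycle start can trigger a dispatch only if that cycle or the previous one already contains an arrival or a dispatch. All other cycle starts can be skipped, so the simulation takes polynomial time. ∎

Inequality (10) explains the three exponents in (2). The operator's cost grows by a factor of order $s$. Equating this factor with $J/s^2$, $J/s^3$, and $\kappa J/s^4$ gives the cube, fourth, and fifth roots.

### 3.4. Worst-case examples

**Proof of Theorem 1(b).** The claim is trivial if $\rho<2$. Otherwise let $B=\lfloor\rho/2\rfloor\ge\rho/4$, and set

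$$(U,\Delta)=\begin{cases}\bigl(\lceil B^2/\kappa\rceil,\ T/U\bigr),&\kappa\ge B,\\ \bigl(B,\ \kappa T/B^2\bigr),&\kappa<B,\end{cases}\qquad\gamma=B^2\Delta,\qquad\lambda=0. \tag{11}$$

Then $\gamma/T\le\kappa$, $U\Delta\le T$, and $U\le\min\{B,1+B^2/\kappa\}$. We also have $2UB^3\le J$. If $\rho=J^{1/4}$, this follows from $U\le B$. Otherwise $\rho^3\le J$ and $\rho^5\le\kappa J$, so $2UB^3\le J/4+J/16$.

A *unit* is a group of $c$ identical patrons. The line has $U$ consecutive sections, followed by unused links to make $J$ in all. Each section starts at a stop called its *gate*. It consists of the link leaving the gate and $B^3$ further links. A *through unit* travels from the gate to the end of the section. A *layer* consists of $B^3$ units, one traveling on each of the further links. At time $i\Delta$, for $i=1,\dots,U$, section $i$ receives $B$ through units and one layer.

With control, dispatch at times $\Delta,2\Delta,\dots,(U+B)\Delta$. In section $i$, bus $i$ takes the layer, and the next $B$ buses take the through units. The fleet is at most $2U$ in both cases of (11), and the waiting time is at most $cUB^2\Delta$. Hence $Z_{\rm ctrl}\le3cUB^2\Delta$.

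Under free boarding, the first $B$ buses dispatched at or after $i\Delta$ fill up at gate $i$. The layer of section $i$ therefore waits at least $\Delta$, unless $[i\Delta,(i+1)\Delta)$ contains more than $B$ dispatches. These $U$ intervals lie in one window of length $T$. If at least half of them contain more than $B$ dispatches, the fleet is at least $UB/2$. Otherwise at least half of the layers wait $\Delta$ or longer. In either case,

$$Z_{\rm free}\ge\tfrac12cUB^3\Delta. \tag{12}$$

The ratio is at least $B/6\ge\rho/24$. ∎

## 4. Two extensions

The examples above show that the controlled optimum cannot certify a better guarantee. Section 4.1 extends the lower bound to every polynomial-time method, assuming P ≠ NP. Section 4.2 identifies lines on which a constant factor is possible.

### 4.1. Hardness of scheduling with free boarding

We place a *lock* before each gate of Section 3.4. It holds a *key* unit, which rides just past the gate and so keeps the through units off one bus. The key can be saved for the right moment only if a given formula is satisfiable. The routing device resembles the switching graphs studied by Dohrau et al. (2017).

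**Proof of Theorem 1(c).** Take a 3-SAT formula with $v$ variables and $q$ clauses, each containing three distinct literals. Put
$$k=q+1,\qquad N=vk,\qquad S=5N+2v+3q+1.$$
Choose $J\ge(2S)^4$, polynomial in $S$, and use (11) with $\kappa=\kappa(J)$. Then $B\ge S$.

*Construction.* A *switch* with list $(d_1,\dots,d_r)$ is a run of $r$ consecutive stops. Its $j$th stop holds one unit bound for a stop $d_j$ beyond the switch. For $j\le r$, the $j$th bus to enter the switch empty therefore runs full to $d_j$. When a switch or a pair of stops is named as a destination, we mean its first stop.

The lock of section $i$ has the following parts, in downstream order.

1. An entry switch. Its list consists of choices $1,\dots,N$, then the gate $i-1$ times, and then the key stop.
2. $N$ *choices*, $k$ for each variable. A choice for variable $x$ is a pair of consecutive stops. The first holds a unit bound for the switch of literal $x$. The second holds a unit bound for the switch of $\neg x$.
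3. A switch of length $k$ for each literal. It lists the check switch of the variable, then the switches of the clauses containing the literal, and then the gate in any remaining places.
4. A check switch for each variable, with list (gate, key stop).
5. A switch for each clause, with list (gate, gate, key stop).
6. The key stop, immediately before the gate. Its unit is bound for the stop immediately after the gate.

The lock has $S+i\le2B$ stops, with one unit each. A section with its lock has at most $2B+1+B^3\le2B^3$ links, so the construction fits in $J$ links.

Let $\theta_a=(a-N)\Delta$ for $a=1,\dots,N$, and let $\delta=\Delta/B^2$. The unit at the first stop of choice $a$ arrives at time $\theta_a+\delta$. All other lock units arrive at $\theta_1$. At each time $\theta_a$, every section receives one layer. The demand of Section 3.4 is retained.

*Behavior of the locks.* Call the first $N$ buses dispatched at or after $\theta_1$ the *test buses*. They behave identically in all locks. Test bus $a$ is sent to choice $a$. It continues to the positive literal if it is dispatched at or after $\theta_a+\delta$, and to the negative literal otherwise. No switch receives more test buses than its length.

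If both literals of a variable are visited, the check switch sends a bus to the key. Otherwise, for each variable, all $k$ buses visit the same literal. Declare that literal false. Each clause switch then receives one bus for each of its false literals, and it sends a bus to the key exactly when all three are false. Thus the keys survive the test buses if and only if the dispatch times encode a satisfying assignment.

*Unsatisfiable formula.* Suppose fewer than $N$ buses are dispatched in $[\theta_1,\Delta)$. On each of the $UB^3$ layer links, a unit then waits throughout $[0,\Delta)$, at total cost $cUB^3\Delta$. Otherwise all keys are gone before time $\Delta$. Every later bus is empty at each gate after alighting, and the argument for (12) applies. In both cases the cost is at least $cUB^3\Delta/2$.

*Satisfiable formula.* Dispatch test bus $a$ at $\theta_a$ or $\theta_a+\delta$, according to a satisfying assignment. It carries the layers that arrived at $\theta_a$. Then dispatch at $\Delta,2\Delta,\dots,(U+2B)\Delta$.

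In section $i$, the first $i-1$ of these later buses go directly to the gate. The $i$th takes the key, passes the gate full, and carries the layer. Each subsequent bus takes a lock unit while any remain, and a through unit while any remain. So everybody is carried.

There are at most $4B$ dispatches. The fleet is at most $U+1$ in the first case of (11), and at most $4B=4U$ in the second. Each section has at most $3B$ lock and through units, each waiting at most $4B\Delta$. The layers wait at most $cNUB^3\delta\le cUB^2\Delta$ in total. Therefore
$$Z_{\rm free}\le(4+12+1)\,cUB^2\Delta.$$

The two cases differ by a factor of at least $B/34\ge\rho/136$. An approximation within $\rho/140$ would decide 3-SAT. ∎

### 4.2. Lines that gain nothing from metering

Following Fan (2020), let $\beta_{od}$ be the share of the demand at stop $o$ that is bound for stop $d$. In this section the shares are constant over time, demand is a fluid, and every group that boards at $o$ has these shares. The operator may *meter* the amount that boards at each stop, but cannot select destinations.

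Let $A$ be the $J\times J$ matrix with $A_{oj}=\sum_{d>j}\beta_{od}$ for $j\ge o$, and zero otherwise. Thus $A_{oj}$ is the fraction of the patrons from $o$ who use link $j$. The matrix is upper triangular with unit diagonal. Put $\Pi=I-A^{-1}$, and consider the condition

$$\Pi_{oj}\ge0\quad\text{for all }o,j,\qquad\qquad\sum_j\Pi_{oj}\le1\quad\text{for all }o. \tag{13}$$

**Theorem 2.** If (13) holds, then for every demand and timetable, free boarding minimizes the total queue at every instant among all metering plans. Conversely, suppose that $\beta_{od}>0$ for all $o<d$ and that (13) fails. Then metering strictly reduces the total waiting time for some demand and timetable.

The first part adapts the monotonicity argument behind the reflection map of Harrison and Reiman (1981).

**Proof.** Let $F(i)$ and $D(i)$ be the row vectors of cumulative arrivals and boardings up to bus $i$. The cumulative link flows are $X(i)=D(i)A$, so $D=X-X\Pi$. Every metering plan satisfies

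$$X_j(i)\le\min\Bigl\{X_j(i-1)+c,\ \ F_j(i)+\sum_{o<j}X_o(i)\Pi_{oj}\Bigr\}. \tag{14}$$

Free boarding gives equality, since either the bus fills or the stop empties. If $\Pi\ge0$, induction on $i$ and $j$ shows that free boarding maximizes every $X_j(i)$. The total boarded is $\sum_oX_o(i)(1-\sum_j\Pi_{oj})$, so under (13) it is maximized as well.

For the converse, let row $o$ violate (13). Put no demand before stop $o$. At time 0, give every stop $j\ge o$ more demand than bus 1, dispatched at that time, can take. Under free boarding a positive amount boards at each of these stops, because $\beta_{oj}>0$ for $j>o$.

Meter bus 1 by changing its boardings by $-\varepsilon$ at $o$ and by $\varepsilon\Pi_{oj}$ at each $j>o$. This lowers the load on link $o$ by $\varepsilon$ and leaves the other loads unchanged. It is therefore feasible for small $\varepsilon>0$. Let all later buses board freely in both plans.

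If the sum of row $o$ exceeds 1, the metered bus carries more patrons. Dispatch enough buses at time 1 to clear the line in both plans. Metering then has strictly smaller waiting time.

Otherwise $\Pi_{ok}<0$ for some $k>o$. Give each stop $j\ge o$ other than $k$ demand $3c$. Choose the demand at $k$ so that bus 1 leaves only a small positive amount there. Dispatch at unit headways. Bus 2 has the same boardings before $k$ in both plans, and it clears stop $k$ in both if that amount and $\varepsilon$ are small. The metered plan now leads in $X_k$ by $\varepsilon'=\varepsilon|\Pi_{ok}|$.

Let a large further demand $K$ arrive at $k$ before bus 3, and keep dispatching until both plans have cleared the line. While stop $k$ has a queue in both plans, link $k$ is full in both, and the lead persists. Every bus offers at least $c\min_{o'<d}\beta_{o'd}$ places at each stop. The other stops therefore empty within a time independent of $K$. After that, the metered queue is shorter by $\varepsilon'$ for a time that grows without bound in $K$, and it is never longer. The earlier difference in waiting does not depend on $K$ once $K$ is large, so metering wins. ∎

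**Corollary 1.** In the model of this section, with $P$ listed units of demand and shares satisfying (13), the free-boarding problem has a polynomial-time 2-approximation.

**Proof.** In Proposition 1, let a patron from $o$ place load $A_{oj}$ on link $j$. The proof is unchanged and yields a metering plan within a factor 2 of the best. By Theorem 2, free boarding on its timetable costs no more. ∎

Condition (13) holds when a fixed fraction $1-\pi_j$ of those on board alights at stop $j$, regardless of origin. In that case $\Pi_{o,o+1}=\pi_{o+1}$, and all other entries vanish. This includes every line with two links and fixed shares. In the examples of Section 3.4, by contrast, one through patron displaces $B^3$ others, and the row of each gate sums to $B^3$.

## 5. Conclusions

For Hurdle's problem on a general line with whole buses, the function $\rho$ in (2) gives the order of two quantities: the worst-case value of boarding control and, unless P = NP, the best polynomial-time guarantee without it. The upper bound comes from a linear program followed by a simple dispatching rule. When destination shares are fixed and satisfy (13), metering has no value and a factor of 2 is attainable.

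The results have limitations. The constant in Theorem 1(a) is large, and the lower bounds use constructed demand. The theorem thus identifies growth rates and does not estimate the savings on an actual line. The model also assumes known demand, fixed running times, and no minimum headway. It remains open whether the factor 2 can be improved, and how the exponents change when these assumptions are relaxed.
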